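\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}

\newcommand{\bP}{\tilde{\mathbf{P}}}
\newcommand{\bL}{\tilde{\mathbf{L}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{Simple and Exact Polynomial Filters in GCNII}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GCNII is a deep graph convolutional network whose main theoretical guarantee
is that it expresses every polynomial graph filter. The original proof expands
the network and the filter and then solves a nonlinear system for the weights.
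We give a shorter proof based on one identity: with four channels, a GCNII
layer performs one step of Horner's rule. The proof keeps the ReLU, allows
signed signals, and is exact for all real coefficients. We also settle the
number of layers. For a filter of order $K$, one node-wise layer followed by
$K$ propagating layers works on all graphs and signals at once. For a given
graph and signal, $K$ layers in total suffice, as originally stated. With
weights independent of the graph and the signal, they do not.
\end{abstract}

\section{Introduction}

Graph convolutional networks (GCNs) \citep{kipf} alternate neighborhood
averaging with node-wise transformations. With many layers, the averaging tends
to erase the differences between nodes. \citet{chen} introduced GCNII to
counter this effect. Their main theorem (Theorem~2 of their paper) says that,
given a graph and a signal, $K$ layers of GCNII can produce the output of any
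polynomial filter of order $K$.

Their proof restricts the weights to scalars and unrolls the network. It then
expands the filter by the binomial theorem, exchanges two sums, and solves a
system of product equations. Each weight comes out as a ratio of consecutive
coefficients, which causes two difficulties. A denominator may vanish, and in
that case only an approximation is offered. A ratio may also be negative, and
then the ReLU cannot be removed as the proof requires. The authors list the
analysis with ReLU as future work.

Later treatments also omit the ReLU. \citet{zhang} repeat the scalar
computation and conclude for nonzero coefficients. \citet{guo} and
\citet{scholkemper} have shorter arguments, but for different layers, in which
the initial residual has a free parameter of its own. GCNII applies a single
weight matrix to the sum of the residual and the propagated features.

In this paper, we observe that a single matrix is enough if the two summands
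occupy different channels. Two channels hold the positive and negative parts of
the input, and two hold those of a running total. Each layer then carries out
one step of Horner's rule, ReLU included. The proof that GCNII expresses every
filter reduces to one identity, equation~\eqref{eqn:step}, and an induction.
There is no system to solve and no exceptional case.

Second, we determine how many layers are needed. The statement of \citet{chen}
has $K$ layers for $K+1$ coefficients, whereas their proof uses one weight per
coefficient. We prove the theorem under both counts. Under the count of the
proof, our weights are independent of the graph and the signal. Under the count
of the statement they are not, and we show that this is unavoidable.

\section{Preliminaries}

\paragraph{Notations.}
Graphs are simple, undirected and connected. For a graph $G$ on $n$ nodes with
adjacency matrix $\mathbf{A}$ and degree matrix $\mathbf{D}$, put
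\[
\bP=(\mathbf{D}+\bI)^{-1/2}(\mathbf{A}+\bI)(\mathbf{D}+\bI)^{-1/2},
\qquad \bL=\bI-\bP .
\]
A signal is any vector $\bx\in\R^n$. We write $\one$ for the all-one vector and
$\sigma(s)=\max(s,0)$ for the ReLU, applied entrywise.

\paragraph{Polynomial filters.}
A filter of order $K$ maps $\bx$ to
\begin{equation}
\label{eqn:filter}
\by=\sum_{j=0}^{K}\theta_j\bL^j\bx=\sum_{j=0}^{K}c_j\bP^j\bx ,
\end{equation}
where the $\theta_j$ are arbitrary reals and the $c_j$ are the coefficients of
the polynomial $q(t)=\sum_j\theta_j(1-t)^j$. We take $K\ge1$, since a filter of
order $0$ only rescales the signal.

\paragraph{Horner's rule.}
The classical recursion \citep{horner}
\begin{equation}
\label{eqn:horner}
\bh_0=c_K\bx,\qquad \bh_\ell=\bP\bh_{\ell-1}+c_{K-\ell}\,\bx
\quad(\ell=1,\dots,K)
\end{equation}
ends with $\bh_K=\by$.

\paragraph{HornerGCN.}
\citet{guo} connect initial residuals to Horner's rule, and theirs is the
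closest earlier argument. Their HornerGCN replaces the fixed residual
coefficient of GCNII by a learnable real number. When the ReLU and the weight
matrices are ignored, its layers $0,\dots,K$ are exactly
recursion~\eqref{eqn:horner}. We run the same recursion inside the unmodified
GCNII layer.

\section{GCNII Model}

A $K$-layer GCNII of width $d$ computes, for $\ell=0,\dots,K-1$,
\begin{equation}
\label{eqn:gcnii}
\bH^{(\ell+1)}=\sigma\Big(\big((1-\alpha_\ell)\bP\bH^{(\ell)}
+\alpha_\ell\bH^{(0)}\big)\bM_\ell\Big),
\qquad \bM_\ell=(1-\beta_\ell)\bI_d+\beta_\ell\bW^{(\ell)} .
\end{equation}

\paragraph{Input and output.}
The initial representation is $\bH^{(0)}=f(\bx)\in\R^{n\times d}$ and the
output is $g(\bH^{(K)})\in\R^n$. Here $f$ and $g$ are fully-connected ReLU
networks, possibly just linear maps, applied to each node separately. The input
map is part of the model of \citet{chen}. Some output map is needed for the
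theorem to make sense, because $\bH^{(K)}$ is non-negative and $\by$ need not
be. In our main construction, $f$ is one dense layer and $g$ subtracts one
channel from another.

\paragraph{Initial residual connection.}
Throughout, $\alpha_1,\alpha_2,\ldots\in(0,1)$ are arbitrary and fixed in
advance. We choose only $\alpha_0$. If $\alpha_0=1$, the first layer is the
node-wise map $\bH^{(1)}=\sigma(\bH^{(0)}\bM_0)$ and does not use the graph.

\paragraph{Identity mapping.}
Throughout, the numbers $\beta_\ell\neq0$ are also arbitrary and fixed. Any
$d\times d$ matrix $\bM_\ell$ is obtained by taking
$\bW^{(\ell)}=(\bM_\ell-(1-\beta_\ell)\bI_d)/\beta_\ell$, so we specify
$\bM_\ell$ directly.

\section{Spectral Analysis}

\subsection{Expressive power of GCNII}

The following is the theorem of \citet{chen}, under each of the two ways of
counting layers.

\begin{theorem}
\label{thm:main}
Let $\theta_0,\dots,\theta_K$ be arbitrary real numbers.

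1) There is a GCNII of width $4$, consisting of one node-wise layer
($\alpha_0=1$) and $K$ propagating layers, with a linear output map, that
outputs $\sum_{j=0}^K\theta_j\bL^j\bx$ for every graph and every signal $\bx$.

2) For every graph and every signal $\bx$, there is a GCNII with exactly $K$
layers that outputs $\sum_{j=0}^K\theta_j\bL^j\bx$. All but finitely many
$\alpha_0\in(0,1)$ can be used, and for $K\ge2$ the output map can be linear.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The idea is to maintain
\[
\bH^{(0)}=\big[\,\sigma(\bx),\ \sigma(-\bx),\ \mathbf{0},\ \mathbf{0}\,\big],
\qquad
\bH^{(\ell+1)}=\big[\,\mathbf{0},\ \mathbf{0},\ \sigma(\bh_\ell),\
\sigma(-\bh_\ell)\,\big].
\]
The residual sum in~\eqref{eqn:gcnii} keeps the two pairs of columns apart.
Their differences are nonzero multiples of $\bx$ and of $\bP\bh_\ell$, so the
weight matrix can form $\pm\bh_{\ell+1}$.

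Part~1 is what the original proof aims at: weights determined by the filter,
one for each coefficient. Part~2 has the quantifiers and the depth of the
original statement. It follows from the same construction by interpolation,
with width at most $\max(5,n)$ and weights that depend on the graph and the
signal.

\subsection{Depth of GCNII}

The next result shows that the two parts of Theorem~\ref{thm:main} cannot be
merged. It is not used to prove them.

\begin{theorem}
\label{thm:depth}
Fix $\alpha_0\in\R$ and a filter~\eqref{eqn:filter}. A $K$-layer GCNII, of any
width and with any input and output networks, that computes this filter on
every graph and every signal exists if and only if
\begin{equation}
\label{eqn:tie}
(1-\alpha_0)\,c_{K-1}=\alpha_0\,c_K .
\end{equation}
\end{theorem}

Appendix~\ref{app:depth} contains the proof. Informally, the first layer is the
only one whose two summands cannot be put in different channels, since both
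come from $\bH^{(0)}$. This ties the two leading coefficients together.

\paragraph{The node-wise layer is necessary.}
The filter $\bL(\bI-\bL)^{K-1}=\bP^{K-1}-\bP^K$ violates~\eqref{eqn:tie} for
every $\alpha_0$. Hence the original statement is false if it is read as asking
for $K$ layers in total and also for weights that serve all graphs and signals.
For such weights, the depth in part~1 of Theorem~\ref{thm:main} is the least
possible.

\section{Other Related Work}

\citet[Proposition~4.3]{scholkemper} show that a linear network with separate
weight matrices for the residual and the propagated features reaches exactly
the Krylov subspace of its input. \citet[proof of Proposition~4.3]{wang}
simulate a filter of order $K$ by $K+1$ general message-passing layers that
carry the input next to a running total. Passing signed values through ReLU
layers by $s=\sigma(s)-\sigma(-s)$ is standard; for graph networks see
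\citet{geerts} and \citet{vasileiou}. Separating nodes by a generic mixing
coefficient, as we do in part~2 of Theorem~\ref{thm:main}, is in the spirit of
\citet{xu}. Fixing the activation pattern, as we do for
Theorem~\ref{thm:depth}, is also a standard device. What we add is the
realization of Horner's rule under the shared weight matrix and the ReLU of
GCNII, together with the exact depth.

\section{Conclusion}

A GCNII layer with four channels performs one step of Horner's rule. This gives
a short and exact proof that GCNII, with its ReLU, expresses every polynomial
filter, and the construction has the least depth that serves all filters,
graphs and signals. These results concern what the model can represent. Whether
training with weight decay finds such weights is a separate question.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of part 1]
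Let $\bu=(1,-1,0,0)^\top$ and $\bw=(0,0,1,-1)^\top$. Since
$\sigma(s)-\sigma(-s)=s$, every $\bh\in\R^n$ satisfies
\[
\sigma(\bh\bu^\top)\bu=\sigma(\bh\bw^\top)\bw=\bh,
\qquad
\sigma(\bh\bu^\top)\bw=\sigma(\bh\bw^\top)\bu=\mathbf{0}.
\]
Hence, for all $\alpha\in(0,1)$ and $c\in\R$,
\begin{equation}
\label{eqn:step}
\Big((1-\alpha)\bP\,\sigma(\bh\bw^\top)+\alpha\,\sigma(\bx\bu^\top)\Big)
\Big(\frac{\bw}{1-\alpha}+\frac{c\,\bu}{\alpha}\Big)=\bP\bh+c\,\bx .
\end{equation}
Take $\bH^{(0)}=\sigma(\bx\bu^\top)$ and
\[
\bM_0=c_K\bu\bw^\top,\qquad
\bM_\ell=\Big(\frac{\bw}{1-\alpha_\ell}
+\frac{c_{K-\ell}\,\bu}{\alpha_\ell}\Big)\bw^\top
\quad(\ell=1,\dots,K).
\]
Let $\bh_\ell$ be as in~\eqref{eqn:horner}. As $\alpha_0=1$, we have
$\bH^{(1)}=\sigma(\bh_0\bw^\top)$. By~\eqref{eqn:step} and induction,
$\bH^{(\ell+1)}=\sigma(\bh_\ell\bw^\top)$ for all $\ell\le K$. The output
$\bH^{(K+1)}\bw$ is therefore $\bh_K=\by$.
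\end{proof}

\paragraph{Saving a layer.}
Suppose that $\alpha_0$ satisfies~\eqref{eqn:tie}. Then
\[
(c_{K-1}+c_K)\big((1-\alpha_0)\bP\bx+\alpha_0\bx\big)
=c_K\bP\bx+c_{K-1}\bx=\bh_1 .
\]
So $\bM_0=(c_{K-1}+c_K)\bu\bw^\top$ gives $\bH^{(1)}=\sigma(\bh_1\bw^\top)$ at
once. Applying~\eqref{eqn:step} another $K-1$ times, we compute the filter with
$K$ layers, on every graph and every signal.

\begin{proof}[Proof of part 2]
Let $\bz=\sum_{j=0}^Kt^j\bP^j\bx$. If two nodes have $y_i\ne y_{i'}$, then some
$\bP^j\bx$ differs at these nodes, so $z_i-z_{i'}$ is a nonzero polynomial in
$t$. For all but finitely many $\alpha_0\in(0,1)$, the number
$t=(1-\alpha_0)/\alpha_0$ is a root of none of these polynomials. For this $t$,
the vector $\by$ is constant on each level set of $\bz$. Moreover, the
coefficients $t^j$ satisfy~\eqref{eqn:tie}, so $K$ layers compute $\bz$ by the
preceding paragraph.

Let $s_1<\dots<s_r$ be the distinct entries of $\bz$, and pick $s_0<s_1$. The
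matrix $\big(\sigma(s_a-s_{b-1})\big)_{a,b=1}^r$ is triangular with positive
diagonal. Thus $\by$ is a linear combination of the $r$ vectors
$\sigma(\bz-s_{b-1}\one)$, which an output network with one hidden layer
computes.

For $K\ge2$, the last GCNII layer can play the role of that hidden layer. Pad
the construction with zeros to width $\max(5,r)$, and use a bias in $f$ to make
the fifth column of $\bH^{(0)}$ equal to $\one$. This does not affect
$\bH^{(1)},\dots,\bH^{(K-1)}$. The matrix
$(1-\alpha_{K-1})\bP\bH^{(K-1)}+\alpha_{K-1}\bH^{(0)}$ now has fifth column
$\alpha_{K-1}\one$, and its column span contains $\bz$ by~\eqref{eqn:step}. A
suitable $\bM_{K-1}$ therefore makes the vectors $\sigma(\bz-s_{b-1}\one)$
columns of $\bH^{(K)}$, and a linear output map gives $\by$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}
\label{app:depth}

\begin{proof}
Sufficiency was shown under ``Saving a layer''. For necessity, suppose that a
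$K$-layer GCNII outputs $q(\bP)\bx$ on every graph and signal. Let $F(t,s)$ be
the output of the same network on a single row, with input $s\in\R$ and with
$\bP$ replaced by the scalar $t$. We first show that
\begin{equation}
\label{eqn:scalar}
F(1/k,s)=q(1/k)\,s\qquad\text{for all integers }k\ge2\text{ and all }s\in\R .
\end{equation}
Take a clique on $N\ge k$ nodes and join a new node $v$ to $k-1$ of them. Let
$\bx$ equal $s$ at $v$ and $0$ elsewhere. Row $v$ of $\bP$ has diagonal entry
$1/k$ and $k-1$ other nonzero entries, each equal to $1/\sqrt{k(N+1)}$. Every
other row has $N$ entries of size at most $1/N$ and at most one further nonzero
entry, of size at most $1$. So $\bP$ is non-negative with row sums at most $2$,
and the entries of $\bH^{(\ell)}$ and $\bP^\ell\bx$, $\ell\le K$, are bounded
independently of $N$. For each of these arrays, multiplication by $\bP$ acts on
row $v$ as multiplication by $1/k$, up to an error $O(N^{-1/2})$. By continuity
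and induction on the layers, the output at $v$ tends to $F(1/k,s)$ as
$N\to\infty$. In the same way, $(q(\bP)\bx)_v$ tends to $q(1/k)s$. This
proves~\eqref{eqn:scalar}.

Next, replace each ReLU in the single-row network, including those in $f$ and
$g$, by either the identity or zero. This yields finitely many functions
$a(t)s+b(t)$, and at each point $(t,s)$ one of them equals $F$. Define spaces
of polynomials by
\[
V_1=\R\cdot\big(\alpha_0+(1-\alpha_0)t\big),\qquad V_{\ell+1}=tV_\ell+\R .
\]
After any such replacement, the coefficient of $s$ in each entry of $\bH^{(0)}$
is a constant. By~\eqref{eqn:gcnii} and induction, the coefficient of $s$ in
each entry of $\bH^{(\ell)}$ lies in $V_\ell$ for $\ell\ge1$. Hence every
$a$ lies in $V_K$.

For each $k$, one of the finitely many functions agrees with $F(1/k,s)$ at two
values of $s$, so it has $a(1/k)=q(1/k)$ by~\eqref{eqn:scalar}. The same
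function occurs for infinitely many $k$, and therefore $q=a\in V_K$. In every
element of $V_K$, the coefficients of $t^{K-1}$ and $t^K$ form a multiple of
$(\alpha_0,1-\alpha_0)$. This gives~\eqref{eqn:tie}.
\end{proof}

\end{document}
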